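\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\cF{{\mathscr F}}
\def\cC{{\mathscr C}}
\def\loc{\mathrm{loc}}
\def\TV{\mathrm{TV}}
\def\eps{\varepsilon}
\def\Ind#1{\mathbf 1_{\{#1\}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Barrier trading and a square-root law for the\\ Almgren--Chriss model in a target zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an investor who buys an asset whose price is a monotone function of a Brownian motion with constant drift, reflected at one barrier. She may buy at any time but may not sell, and she has convex temporary impact costs and linear permanent impact. We compare this model with one in which trading takes place only at the barrier, on the clock of the local time $L$, at an effective cost given by a first-order differential equation. Uniformly over all inventory penalties with a given Lipschitz constant and over all horizons $T$, the two optimal costs differ by $O(\sqrt{1+E[L_T]})$. When the price is a driftless reflected Brownian motion, the effective cost is explicit, and linear impact turns into a square-root law. When it is a reflected Brownian motion with drift toward the barrier, we find the asymptotic cost of completing a large order that the barrier can absorb. For power-law costs or a speed limit, and without permanent impact, a scaling limit yields the cost functional postulated by Neuman and Schied. Its exponent differs from that of the underlying impact and determines whether their catalytic superprocess solution applies.
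\end{abstract}

\section{Introduction}

In a target zone, a monetary authority prevents an exchange rate from crossing a given level. Since Krugman~\cite{Krugman}, such rates have been modeled by reflected diffusions or functions of them. A buyer facing a lower barrier knows that no price will ever be better than the barrier itself. If her order is large, however, she must also take her price impact into account. In the model of Almgren and Chriss~\cite{AC,Almgren}, this impact has a temporary part, which penalizes fast trading, and a permanent part, which shifts the price. Waiting for the barrier and trading slowly are conflicting goals, because the price spends zero time at the barrier.

Neuman and Schied~\cite{NS16} proposed to let the investor trade only at the barrier, at a speed $\xi$ measured against the local time $L$, and to charge her $\int|\xi_t|^p\,dL_t$. For $p\ge2$ they solved the resulting control problem in terms of a catalytic superprocess in the sense of~\cite{DF94}. Both the restriction to the barrier and the form of the cost are assumptions of their model, and both are also built into their discrete-time approximation. Permanent impact is absent. Belak, Muhle-Karbe, and Ou~\cite{BMO} solved a linear-quadratic problem with unrestricted trading times. They observed in numerical examples that trading concentrates near the barrier when inventory costs are small. In~\cite{NS22}, permanent impact is allowed to interact with the reflection, for a speculator whose objective involves the interventions of the central bank. To our knowledge, the local time model has not been derived from a model with unrestricted trading times. It has therefore remained open which cost belongs in it.

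In this paper we answer this question for a buy-only investor, one barrier, and constant drift and volatility. Our main result, Theorem~\ref{main thm}, converts every calendar-time strategy into a local time strategy and vice versa. Apart from trades too expensive to be worth making, the conversion preserves the inventory path and does not raise the cost, up to an error of order $\sqrt{1+E[L_T]}$. Volumes and costs themselves are of order $L_T$. The conversion does not depend on the investor's objective beyond its Lipschitz constant, so the penalty on the inventory may be random, path-dependent, and nonconvex.

The cost in local time turns out to differ from the cost in calendar time. Suppose that the price is a driftless reflected Brownian motion with volatility $\sigma$, that trading at speed $v$ costs $\eta v^2$, and that each share moves the price permanently by $\gamma$. Then the marginal cost of buying $\xi<1/\gamma$ shares per unit of local time is
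\begin{equation}\label{sqrt law}
\sigma\sqrt{\frac{2\eta\,\xi}{1-\gamma\xi}}.
\end{equation}
For $\gamma=0$, linear impact thus leads to $p=3/2$, which lies outside the range of~\cite{NS16}. For this price process, $p=2$ arises only from a limit on the trading speed without any impact, and $p>2$ does not arise at all. Larger exponents do occur when the price meets the barrier tangentially, as in Krugman's model.

Our proof combines two known ideas. The first is the use of a corrector, as in homogenization~\cite{Evans} and in small-impact asymptotics~\cite{MMS}. That terms concentrated in a thin layer produce local times or boundary conditions is classical~\cite{LeGall,AJR}. The second is to use a multiple of the current backlog as a Lagrange multiplier, as in the drift-plus-penalty method for queueing networks~\cite{Neely}. The mechanism behind~\eqref{sqrt law} is related to that of T\'oth et al.~\cite{Toth}, who obtain a square root from latent liquidity that vanishes linearly at the current price. Our formula concerns the execution cost of an optimizing investor, and not the displacement of the price by a metaorder.

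The results are stated in Section~\ref{sec-res} and proved in Section~\ref{sec-proofs}.

\section{Statement of Results}\label{sec-res}

Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\cF,(\cF_t),P)$ satisfying the usual conditions. Fix $z\ge0$, $\sigma>0$, $b\in\bR$, $\gamma\ge0$, and $T>0$. We write $\|\cdot\|$ for the supremum norm on $[0,T]$.

A \emph{strategy} is a progressively measurable process $v\ge0$ for which the purchased quantity $X^v_t:=\int_0^tv_s\,ds$ is a.s.\ finite on $[0,T]$. The state of the market is
$$
D^v_t=z+\sigma B_t+bt+\gamma X^v_t+U^v_t,\qquad U^v_t:=\sup_{s\le t}\big(-z-\sigma B_s-bs-\gamma X^v_s\big)^+ .
$$
The process $U^v$ represents the interventions of the central bank and increases only when $D^v=0$. For $v=0$ we write $D$ and $L$ instead of $D^v$ and $U^v$. Thus $L$ is the local time of the unaffected state at the barrier. The price is $c+g(D^v_t)$, and the amount paid in excess of the barrier price $c$ is
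$$
\cC(v):=\int_0^T\big(g(D^v_t)v_t+f(v_t)\big)\,dt .
$$
The following assumptions are in force throughout.
\begin{itemize}
\item $g:\bR_+\to\bR_+$ is nondecreasing, locally Lipschitz, and unbounded, with $g(0)=0$.
\item $f:\bR_+\to[0,\infty]$ is convex and lower semicontinuous, with $f(0)=0$ and $f(v)/v\to\infty$ as $v\to\infty$.
\end{itemize}
The choices $g(y)=y$ and $g(y)=c(e^y-1)$ give reflected arithmetic and geometric Brownian motion. The choice $g(y)=y-(1-e^{-\lambda y})/\lambda$ gives the one-sided version of Krugman's model. Examples of $f$ are the power costs $\eta v^r$ with $r>1$ and the \emph{speed limit}, for which $f=0$ on an interval $[0,\kappa]$ with $\kappa>0$ and $f=\infty$ elsewhere. The conjugate $f^*(s):=\sup_{v\ge0}(sv-f(v))$ is finite, convex, and nondecreasing on $\bR$, and it vanishes for $s\le0$.

\subsection{Equivalence with trading in local time}

The effective cost is defined by the following boundary value problem.

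\begin{proposition}\label{cell prop}
For each $m\ge0$ there is exactly one $h=H(m)\ge0$ such that the solution of
\begin{equation}\label{cell eq}
\frac{\sigma^2}2Q'(y)+bQ(y)+f^*\big(m-g(y)-\gamma(h-Q(y))\big)=0,\quad y\ge0,\qquad Q(0)=h,
\end{equation}
has compact support. The function $H$ is convex, continuous, and nondecreasing, and $H(0)=0$.
\end{proposition}

One can think of $H(m)$ as the gain per unit of local time of an investor who values a share at $c+m$. We define the \emph{effective cost} by
$$
F(\xi):=\sup_{m\ge0}\big(m\xi-H(m)\big)\in[0,\infty],\qquad\xi\ge0 .
$$
A \emph{barrier strategy} is a progressively measurable process $\xi\ge0$ for which $Y^\xi_t:=\int_0^t\xi_s\,dL_s$ is a.s.\ finite on $[0,T]$. Its cost is
$$
\cC_\loc(\xi):=\int_0^TF(\xi_t)\,dL_t .
$$
The clock $L$ does not depend on $\xi$, even when $\gamma>0$. We can now state our main result.

\begin{theorem}\label{main thm}
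Let $M>0$ and choose $\bar y$ with $g(\bar y)\ge M+1$. There is a constant $C$, depending only on $\sigma,\gamma,f,M,\bar y$ and an upper bound for $|b|$, such that the following hold for all $T$ and $z$.
\begin{enumerate}[\rm(a)]
\item For every strategy $v$ there is a barrier strategy $\xi$ with
$$
E\big[\,\cC_\loc(\xi)+M\|X^v-Y^\xi\|\,\big]\le E[\,\cC(v)\,]+C\sqrt{1+E[L_T]} .
$$
\item For every barrier strategy $\xi$ there is a strategy $v$ with
$$
E\big[\,\cC(v)+M\|X^v-Y^\xi\|\,\big]\le E[\,\cC_\loc(\xi)\,]+C\sqrt{1+E[L_T]} .
$$
This strategy trades only when $D^v\le\bar y$, and it satisfies $0\le D^v-D\le\bar y$.
\end{enumerate}
\end{theorem}

The last assertion means that $0\le\gamma X^v+U^v-L\le\bar y$. The investor's permanent impact does not accumulate in the price, because it replaces interventions that the central bank would otherwise have made.

An \emph{$M$-Lipschitz penalty} is a measurable function $\Psi\ge0$ of $\omega\in\Omega$ and of a nonnegative continuous path $X$, such that $E[\Psi(0)]<\infty$ and $|\Psi(X)-\Psi(X')|\le M\|X-X'\|$. The constant $M$ bounds the premium over $c$ that a share can be worth to the investor. We let
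\begin{align*}
J(v)&:=E[\,\cC(v)+\Psi(X^v)\,],& V&:=\inf_vJ(v),\\
J_\loc(\xi)&:=E[\,\cC_\loc(\xi)+\Psi(Y^\xi)\,],& V_\loc&:=\inf_\xi J_\loc(\xi).
\end{align*}

\begin{corollary}\label{value cor}
For each $M>0$ there is a constant $C$, independent of $T$ and $z$, such that for every $M$-Lipschitz penalty,
$$
|V-V_\loc|\le C\sqrt{1+E[L_T]} .
$$
Moreover, for every strategy $v$ there is a barrier strategy $\xi$ with
$$
J_\loc(\xi)-V_\loc+E\big[\|X^v-Y^\xi\|\big]\le J(v)-V+2C\sqrt{1+E[L_T]} .
$$
\end{corollary}

Thus every nearly optimal strategy is close to a nearly optimal barrier strategy. As $T\to\infty$, the scale $E[L_T]$ grows like $\sqrt T$ if $b=0$ and like $T$ if $b<0$. A fixed horizon with arbitrary $b$ is treated in Section~\ref{sec-scaling}.

\begin{remark}\label{sharp rem}
The constant in Theorem~\ref{main thm} depends on $g$ only through $\bar y$. With this uniformity, the square root cannot be replaced by a smaller power, as we show in Section~\ref{sec-proofs}. We do not claim that the rate is optimal for each fixed $g$.
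\end{remark}

\subsection{The effective price impact and a square-root law}

In this subsection the price is a reflected arithmetic Brownian motion. We use the convention $1/0=\infty$.

\begin{theorem}\label{explicit thm}
Let $g(y)=y$ and $b=0$. Then
\begin{equation}\label{H explicit}
H(m)=\int_0^m\frac{2f^*(s)}{\sigma^2+2\gamma f^*(s)}\,ds .
\end{equation}
\begin{enumerate}[\rm(a)]
\item If $f(v)=\eta v^2$, then $F'(\xi)$ is given by~\eqref{sqrt law} for $0<\xi<1/\gamma$, and $F(\xi)=\infty$ for $\xi>1/\gamma$.
\item Let $p>1$. Then $F(\xi)=k\xi^p$ on $\bR_+$ for some $k>0$ if and only if $\gamma=0$ and one of the following holds: $p<2$ and $f(v)=\eta v^{1/(2-p)}$ for some $\eta>0$, or $p=2$ and $f$ is a speed limit.
\end{enumerate}
\end{theorem}

Suppose that $\gamma>0$ and that the central bank's purchases have the same permanent impact as the investor's. The bank then buys $(1-\gamma\xi)/\gamma$ shares per unit of local time, and~\eqref{sqrt law} reads
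$$
F'=\sigma\sqrt{\frac{2\eta}\gamma}\;\sqrt{\frac{\text{volume of the investor}}{\text{volume of the central bank}}}\,.
$$
Since $2\eta/\gamma$ is a time, this is a volatility multiplied by the square root of a volume ratio, which is the form of the empirical square-root law~\cite{Toth}.

The requirement that an order be completed is not a Lipschitz penalty. The next result shows that $F$ nevertheless governs this classical problem when the drift points toward the barrier.

\begin{theorem}\label{complete thm}
Let $g(y)=y$, $b<0$, and let $f$ be finite. For $0<\xi<1/\gamma$ and $x_T:=\xi|b|T$,
$$
\lim_{T\to\infty}\frac1{x_T}\inf\big\{E[\,\cC(v)\,]\,\big|\,X^v_T=x_T\text{ a.s.}\big\}=\frac{F(\xi)}\xi<\infty .
$$
If $f(v)=\eta v^2$, this cost per share is asymptotic to $\frac23\sigma\sqrt{2\eta\xi}$ as $\xi\downarrow0$.
\end{theorem}

\subsection{The scaling limit and catalytic superprocesses}\label{sec-scaling}

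We now fix $T$ and let both the penalty and the temporary impact become small. Assume that
\begin{equation}\label{contact}
g(y)/y^\alpha\longrightarrow a\quad\text{as }y\downarrow0,\qquad\text{for some }\alpha\ge1\text{ and }a\in(0,\infty).
\end{equation}
We have $\alpha=1$ for reflected arithmetic and geometric Brownian motion, and $\alpha=2$ in Krugman's model. Consider the penalty $\eps^\alpha\Psi$ and the temporary cost $\eps^{\alpha-1}f(\eps v)$. After division by $\eps^\alpha$, the investor minimizes
$$
J_\eps(v):=E\bigg[\int_0^T\Big(\frac{g(D^v_t)}{\eps^\alpha}\,v_t+\frac{f(\eps v_t)}\eps\Big)\,dt+\Psi(X^v)\bigg].
$$
Let $H_0$ and $F_0$ be the functions obtained from~\eqref{cell eq} when $b$ is replaced by $0$ and $g(y)$ by $ay^\alpha$. The processes $D$ and $L$ keep their drift $b$.

\begin{theorem}\label{scaling thm}
Under~\eqref{contact}, for every Lipschitz penalty $\Psi$,
$$
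\lim_{\eps\downarrow0}\inf_vJ_\eps(v)=\inf_\xi J_0(\xi),\qquad J_0(\xi):=E\bigg[\int_0^TF_0(\xi_t)\,dL_t+\Psi(Y^\xi)\bigg].
$$
If $J_\eps(v^\eps)-\inf J_\eps\to0$, there are barrier strategies $\xi^\eps$ with $J_0(\xi^\eps)\to\inf J_0$ and $E[\|X^{v^\eps}-Y^{\xi^\eps}\|]\to0$.
\end{theorem}

Now let $\gamma=0$, and let $f$ be either a power cost $\eta v^r$ or a speed limit, in which case we set $r=\infty$. Integrating~\eqref{cell eq} gives $H_0(m)=2\sigma^{-2}\int_0^\infty f^*(m-ay^\alpha)\,dy$. This is a multiple of $m^{1+\beta}$, and so $F_0(\xi)=k\xi^p$, where
\begin{equation}\label{exponent}
\beta=\frac1{p-1}=\frac1{r-1}+\frac1\alpha .
\end{equation}
We normalize $\eta$ or $\kappa$ so that $k=1$. Let $x>0$, let $\phi,\varrho\ge0$ be bounded Borel functions with $\varrho$ continuous, and take the Lipschitz penalty
$$
\Psi(X)=\int_0^T\phi(D_t)\big((x-X_t)^+\big)^p\,dt+\varrho(D_T)\big((x-X_T)^+\big)^p .
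$$
On strategies that buy at most $x$ shares, $J_0$ is then the functional of~\cite{NS16} for the diffusion $D$.

\begin{corollary}\label{super cor}
In this setting, the equation
\begin{equation}\label{u eq}
u(t,z)=E_z\Big[\varrho(D_t)+\int_0^t\phi(D_s)\,ds-\frac1\beta\int_0^tu(t-s,0)^{1+\beta}\,dL_s\Big],\qquad t\le T,\ z\ge0,
\end{equation}
has a unique nonnegative Borel solution, and $\inf J_\eps\to x^pu(T,z)$. If $J_\eps(v^\eps)-\inf J_\eps\to0$, then
$$
E\bigg[\sup_{t\le T}\Big|x-X^{v^\eps}_t-x\exp\Big(-\int_0^tu(T-s,0)^\beta\,dL_s\Big)\Big|\bigg]\longrightarrow0 .
$$
If $\beta\le1$, then $u(t,z)=-\log\bE_{\delta_z}[\exp(-\int_0^t\langle\phi,Z_s\rangle\,ds-\langle\varrho,Z_t\rangle)]$, where $Z$ is the catalytic superprocess of~\cite[Proposition 2.1]{NS16} with motion $D$ and catalyst at $0$.
\end{corollary}

Some values of $p$ given by~\eqref{exponent} are listed below. The superprocess formula applies in the last column.
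\begin{center}
\begin{tabular}{l|ccc}
 & $f=\eta v^{3/2}$ & $f=\eta v^2$ & speed limit\\ \hline
reflected price ($\alpha=1$) & $4/3$ & $3/2$ & $2$\\
Krugman's model ($\alpha=2$) & $7/5$ & $5/3$ & $3$
\end{tabular}
\end{center}
Every exponent $p\ge2$ is obtained from a speed limit with $\alpha=p-1$.

\section{Proofs}\label{sec-proofs}

\begin{proof}[Proof of Proposition~\ref{cell prop}]
Let $\theta:=2b/\sigma^2$, and write $Q(y;m,h)$ for the solution of~\eqref{cell eq} with $m,h\ge0$. Since $f^*$ is locally Lipschitz, solutions are unique and obey the comparison principle. We have
\begin{equation}\label{integrating factor}
(e^{\theta y}Q)'=-2\sigma^{-2}e^{\theta y}f^*\big(m-g-\gamma(h-Q)\big)\le0 .
\end{equation}
Hence $Q\le he^{|\theta|y}$. The right-hand side of~\eqref{integrating factor} is therefore locally bounded, and $Q$ exists on $\bR_+$.

For $d>0$, the difference $w:=Q(\cdot\,;m,h+d)-Q(\cdot\,;m,h)$ solves
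$$
\frac{\sigma^2}2w'=-bw-\big(f^*(s+\gamma(w-d))-f^*(s)\big),\qquad w(0)=d,
$$
where $s:=m-g-\gamma(h-Q(\cdot\,;m,h))$. As $f^*$ is nondecreasing, $de^{-|\theta|y}$ is a subsolution. Thus
\begin{equation}\label{slope}
Q(y;m,h+d)-Q(y;m,h)\ge de^{-|\theta|y}.
\end{equation}
Take $y_0$ with $g(y_0)\ge m$. The zero function solves the differential equation on $[y_0,\infty)$, so $Q$ has compact support if and only if $Q(y_0)=0$. By~\eqref{integrating factor},
$$
-2\sigma^{-2}y_0e^{|\theta|y_0}f^*(m)\le Q(y_0;m,0)\le0 .
$$
By~\eqref{slope} and continuity in $h$, the equation $Q(y_0;m,h)=0$ has a unique root $H(m)\ge0$, and
\begin{equation}\label{H bound}
H(m)\le2\sigma^{-2}y_0e^{2|\theta|y_0}f^*(m).
\end{equation}
In particular $H(0)=0=H(0+)$. We write $Q_m:=Q(\cdot\,;m,H(m))$.

Let $(\bar m,\bar h,\bar Q)$ be a convex combination of two triples $(m_i,H(m_i),Q_{m_i})$. By the convexity of $f^*$, the function $\bar Q$ is a subsolution of~\eqref{cell eq} with parameters $(\bar m,\bar h)$. Hence $Q(y;\bar m,\bar h)\ge\bar Q(y)=0$ for large $y$, and~\eqref{slope} gives $H(\bar m)\le\bar h$. So $H$ is convex, and the remaining properties follow.
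\end{proof}

We now prepare for the proof of Theorem~\ref{main thm}. Fix $M$ and $\bar y$ as in its statement, and let $C$ denote constants with the dependence described there. Put $H(m):=0$ and $Q_m:=0$ for $m<0$, and let $\bar\xi:=H'(M+)$. By convexity and~\eqref{H bound}, we have $\bar\xi\le H(M+1)\le C$, and $H$ is $\bar\xi$-Lipschitz on $(-\infty,M]$. From~\eqref{integrating factor} and Gronwall's lemma we obtain, for $m,m'\le M$,
\begin{equation}\label{Q bounds}
0\le Q_m\le C,\qquad Q_m=0\text{ on }[\bar y,\infty),\qquad|Q_m-Q_{m'}|\le C|m-m'| .
\end{equation}
By~\eqref{cell eq}, $Q_m'(y)$ is bounded and jointly continuous for $m\le M$. We abbreviate
$$
s(m,y):=m-g(y)-\gamma\big(H(m)-Q_m(y)\big).
$$
The concave function $m\mapsto m\xi-H(m)$ is nonincreasing on $[M,\infty)$ if $\xi\le\bar\xi$, and nondecreasing on $[0,M]$ if $\xi\ge\bar\xi$. Therefore
\begin{equation}\label{cap}
F(\xi)\ge\sup_{0\le m\le M}\big(m\xi-H(m)\big)=F(\xi\wedge\bar\xi)+M(\xi-\bar\xi)^+ .
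\end{equation}
We call $v$ a \emph{layer strategy} if $v_t=0$ whenever $D^v_t>\bar y$.

\begin{lemma}\label{layer lemma}
Every layer strategy satisfies $0\le D^v-D\le\bar y$. For every strategy $v$ there is a layer strategy $v'$ with $\cC(v')+M\|X^v-X^{v'}\|\le\cC(v)$.
\end{lemma}

\begin{proof}
With $w_t:=\sigma B_t+bt+\gamma X^v_t$ we have $D^v_t=(z+w_t)\vee\sup_{s\le t}(w_t-w_s)$. Hence $v'\le v$ implies $D^{v'}\le D^v$. In particular,
$$
\Delta:=D^v-D=\gamma X^v+U^v-L\ge0 .
$$
Let $v$ be a layer strategy. On an interval on which $\Delta>\bar y$ we have $D^v>\bar y$. There $X^v$ and $U^v$ are constant, so $\Delta$ is nonincreasing. As $\Delta$ is continuous and $\Delta_0=0$, it cannot exceed $\bar y$.

For general $v$, take $v':=v\Ind{D^v\le\bar y}$. Since $D^{v'}\le D^v$, this is a layer strategy, and the retained trades do not become more expensive. Each omitted share had cost at least $g(\bar y)\ge M$.
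\end{proof}

The next lemma is the passage from calendar time to local time. We write $\TV(m)$ for the total variation of $m$ on $[0,T]$.

\begin{lemma}\label{corrector lemma}
Let $v$ be a layer strategy, and let $m$ be a continuous adapted process of finite variation with values in $[0,M]$. Put $s_t:=s(m_t,D^v_t)$. Then
\begin{equation}\label{key identity}
\int_0^T\big(g(D^v_t)v_t+s_tv_t-f^*(s_t)\big)\,dt=\int_0^Tm_t\,dX^v_t-\int_0^TH(m_t)\,dL_t+N+\rho,
\end{equation}
where $N$ is integrable, $E[N]=0$, and $|\rho|\le C(1+\TV(m))$.
\end{lemma}

\begin{proof}
Let $R(m,y):=\int_y^\infty Q_m(r)\,dr$. By~\eqref{Q bounds}, $R$ is bounded by $C$ and is $C$-Lipschitz in $m$. For a partition $(t_i)$ of $[0,T]$, summation by parts gives
$$
\Big|\sum_i\big(R(m_{t_i},D^v_{t_{i+1}})-R(m_{t_i},D^v_{t_i})\big)\Big|\le C(1+\TV(m)).
$$
We apply It\^o's formula to each summand and let the mesh tend to zero. The sums converge in probability to
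$$
I:=-\int_0^TQ_{m_t}(D^v_t)\,dD^v_t-\frac{\sigma^2}2\int_0^TQ'_{m_t}(D^v_t)\,dt,
$$
so $|I|\le C(1+\TV(m))$. Let $N:=-\sigma\int_0^TQ_{m_t}(D^v_t)\,dB_t$, which has mean zero. We have $Q_m(0)=H(m)$, and $U^v$ increases only when $D^v=0$. Together with~\eqref{cell eq}, this yields
$$
I=N+\int_0^T\big(f^*(s_t)-\gamma Q_{m_t}(D^v_t)v_t\big)\,dt-\int_0^TH(m_t)\,dU^v_t .
$$
Now substitute $\gamma Q_{m_t}(D^v_t)=s_t+g(D^v_t)-m_t+\gamma H(m_t)$ and $\gamma X^v+U^v=L+\Delta$. This gives~\eqref{key identity} with $\rho=-I-\int_0^TH(m_t)\,d\Delta_t$. By Lemma~\ref{layer lemma} and integration by parts, the last integral is at most $\bar y(H(M)+\bar\xi\,\TV(m))$ in absolute value.
\end{proof}

We will take for $m$ the rescaled backlog of one strategy relative to another, discarding any backlog above a fixed level. For $\delta\ge1$ and continuous paths $A,A'$ starting at $0$, define
$$
O_t:=\sup_{r\le t}\big(A_r-A'_r-M\delta\big)^+,\qquad m_t[A,A']:=\frac{A_t-A'_t-O_t}\delta\le M .
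$$
The map $A'\mapsto m[A,A']$ is nonanticipating and is Lipschitz for the supremum norm on each interval $[0,t]$.

\begin{lemma}\label{backlog lemma}
Let $A$ and $A'$ be nondecreasing and $m:=m[A,A']$. Suppose that $dA'$ does not charge $\{m<0\}$. Then $0\le m\le M$, $A'\le A$, and
$$
\int_0^Tm\,d(A-A')\ge M\|A-A'\|-M^2\delta,\qquad\TV(m)\le M+\frac{2A'_T}\delta .
$$
\end{lemma}

\begin{proof}
For $r\le t$ we have $O_t-O_r\le A_t-A_r$. So $\delta m=(A-O)-A'$ is a difference of nondecreasing functions. On any interval on which $m<0$, the function $m$ is nondecreasing. Since $m_0=0$, it follows that $m\ge0$, and hence $0\le A-A'\le M\delta+O_T$. Also,
$$
\delta\,\TV(m)\le A_T-O_T+A'_T=\delta m_T+2A'_T .
$$
Finally, $O$ increases only when $m=M$, so $\int_0^Tm\,d(A-A')=\delta m_T^2/2+MO_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}]
Let $\delta:=\sqrt{1+E[L_T]}$. To obtain Lipschitz feedback rules, we use difference quotients in place of derivatives. For $G\in\{H,f^*\}$ let
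$$
a_G(s):=\delta\big(G(s)-G(s-1/\delta)\big).
$$
This function is nonnegative and locally Lipschitz, and it vanishes for $s\le0$. The number $a=a_G(s)$ is a subgradient of $G$ at some $s'\in[s-1/\delta,s]$. Hence
\begin{equation}\label{fenchel}
G^*(a)=s'a-G(s')\le sa-G(s-1/\delta)=sa-G(s)+a/\delta .
\end{equation}
Here $G^*=F$ on $\bR_+$ if $G=H$, and $G^*=f$ on $\bR_+$ if $G=f^*$.

(a) By Lemma~\ref{layer lemma} and the triangle inequality, we may assume that $v$ is a layer strategy. Write $X:=X^v$, and let $Y$ solve
$$
Y_t=\int_0^ta_H\big(m_r[X,Y]\big)\,dL_r .
$$
The integrand is a bounded, Lipschitz, nonanticipating functional of $Y$, and $L$ is continuous. Pathwise Picard iteration therefore gives a unique solution, which is adapted. Put $m:=m[X,Y]$ and $\xi:=a_H(m)\in[0,\bar\xi\,]$. Lemma~\ref{backlog lemma} applies and gives $\TV(m)\le M+2\bar\xi L_T/\delta$.

Since $f(v)\ge sv-f^*(s)$ for all $s$, Lemma~\ref{corrector lemma} yields
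\begin{align*}
\cC(v)&\ge\int_0^Tm\,d(X-Y)+\int_0^T\big(m_t\xi_t-H(m_t)\big)\,dL_t+N+\rho\\
&\ge M\|X-Y\|-M^2\delta+\cC_\loc(\xi)+N-C(1+L_T/\delta).
\end{align*}
In the second step we used Lemma~\ref{backlog lemma} and~\eqref{fenchel} with $G=H$. Taking expectations proves (a).

(b) By~\eqref{cap} and the triangle inequality, we may assume that $\xi\le\bar\xi$. Write $Y:=Y^\xi$. The function $(m,y)\mapsto a_{f^*}(s(m,y))$ on $(-\infty,M]\times\bR_+$ vanishes if $m\le0$ or $y\ge\bar y$. It is therefore bounded and Lipschitz. The reflection map $X^v\mapsto D^v$ is also Lipschitz and nonanticipating. Hence Picard iteration gives a unique strategy $v$ with
$$
v_t=a_{f^*}\big(s(m_t,D^v_t)\big),\qquad m:=m[Y,X^v].
$$
It is a layer strategy, so the last assertion follows from Lemma~\ref{layer lemma}. Write $X:=X^v$. By Lemma~\ref{backlog lemma}, we have $X_T\le Y_T\le\bar\xi L_T$ and $\TV(m)\le M+2\bar\xi L_T/\delta$.

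By~\eqref{fenchel} with $G=f^*$ and Lemma~\ref{corrector lemma},
\begin{align*}
\cC(v)&\le-\int_0^Tm\,d(Y-X)+\int_0^T\big(m_t\xi_t-H(m_t)\big)\,dL_t+N+\rho+X_T/\delta\\
&\le-M\|X-Y\|+M^2\delta+\cC_\loc(\xi)+N+C(1+L_T/\delta).
\end{align*}
In the second step we used Lemma~\ref{backlog lemma} and the definition of $F$. Taking expectations proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{value cor}]
Apply Theorem~\ref{main thm} with $M+1$ in place of $M$. Since $|\Psi(X^v)-\Psi(Y^\xi)|\le M\|X^v-Y^\xi\|$, part (a) gives for each $v$ a $\xi$ with
$$
J_\loc(\xi)+E\big[\|X^v-Y^\xi\|\big]\le J(v)+C\sqrt{1+E[L_T]} .
$$
In the same way, part (b) gives $V\le V_\loc+C\sqrt{1+E[L_T]}$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{sharp rem}]
Take $\sigma=M=1$, $b=\gamma=z=0$, the speed limit $\kappa=1$, and $g(y)=(y-1)^+/\vartheta$ with $0<\vartheta\le1$. We may choose $\bar y=3$ for all $\vartheta$. Since $H(m)=2\int_0^\infty(m-g(y))^+\,dy\ge2m$, the barrier strategy $\xi\equiv2$ costs nothing. On the other hand, every strategy $v$ satisfies
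$$
\cC(v)+\|X^v-2L\|\ge\Big(2L_T-\int_0^T\Ind{D_t\le1+\vartheta}\,dt\Big)^+ ,
$$
because each share bought when $D>1+\vartheta$ costs at least $1$.

Let $\vartheta\downarrow0$. By It\^o's formula for $((1-D)^+)^2$, the variable $2L_T-\int_0^T\Ind{D_t\le1}\,dt$ differs by at most $1$ from $N_T:=-2\int_0^T(1-D_t)^+\,dB_t$. The transition density of $D$ shows that $E_z[\langle N\rangle_T]=O(\sqrt T)$ uniformly in $z$, and that this order is attained for $z=0$. The Markov property then gives $E[\langle N\rangle_T^2]=O(T)$, and so $E[N_T^4]=O(T)$. By H\"older's inequality,
$$
2E[N_T^+]=E[|N_T|]\ge E[N_T^2]^{3/2}E[N_T^4]^{-1/2}\ge c_0T^{1/4}
$$
for some $c_0>0$ and large $T$. As $E[L_T]=\sqrt{2T/\pi}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit thm}]
By~\eqref{cell eq}, the function $s(y):=s(m,y)$ solves $s'=-1-2\gamma\sigma^{-2}f^*(s)$ with $s(0)=m$. Moreover, $H(m)=2\sigma^{-2}\int_0^\infty f^*(s(y))\,dy$. Taking $s$ as the variable of integration gives~\eqref{H explicit}.

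(a) Here $f^*(s)=(s^+)^2/(4\eta)$, so $H'(m)=m^2/(2\eta\sigma^2+\gamma m^2)$. This is an increasing bijection from $\bR_+$ onto $[0,1/\gamma)$, and its inverse $F'$ is~\eqref{sqrt law}. Since $H'\le1/\gamma$, we have $F(\xi)=\infty$ for $\xi>1/\gamma$.

(b) By convex duality, $F$ is a positive multiple of $\xi^p$ if and only if $H'$ is a positive multiple of $m^\beta$, where $\beta=1/(p-1)$. By~\eqref{H explicit}, this holds if and only if $\gamma=0$ and $f^*$ is a positive multiple of $(s^+)^\beta$. The convexity of $f^*$ forces $\beta\ge1$. The case $\beta=1$ corresponds to a speed limit. The case $\beta>1$ corresponds to a power cost with exponent $\beta/(\beta-1)=1/(2-p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{complete thm}]
A reflected Brownian motion with negative drift is bounded in $L^2$. Hence $E[L_T]=|b|T+O(1)$. Also $L_t/t\to|b|$ a.s. Theorem~\ref{main thm}(a) with $M=m$ and the definition of $F$ give, for each $m>0$ and uniformly in $v$,
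\begin{equation}\label{dual bound}
E[\,\cC(v)\,]\ge mE[X^v_T]-H(m)E[L_T]-O(\sqrt T).
\end{equation}
For $m=0$ this is trivial. We take $X^v_T=x_T$, divide by $x_T$, let $T\to\infty$, and maximize over $m$. This proves the lower bound.

Let $\xi<\zeta<1/\gamma$, and let $v^\circ$ be the constant speed $\zeta|b|$. Then $D^{v^\circ}$ has the negative drift $b(1-\gamma\zeta)$, so $E[\,\cC(v^\circ)\,]=O(T)$. By~\eqref{dual bound}, $F(\zeta)<\infty$. Thus $F$ is finite and continuous on $(0,1/\gamma)$, and $F(\zeta)=m\zeta-H(m)$ for some $m\ge0$. Apply Theorem~\ref{main thm}(b) to the constant barrier strategy $\zeta$ with $M=m+1$. We obtain $v$ with $D^v\le D+\bar y$ and
$$
E[\,\cC(v)\,]+(m+1)E\big[\|X^v-\zeta L\|\big]\le F(\zeta)E[L_T]+O(\sqrt T).
$$
By~\eqref{dual bound}, $E[\,\cC(v)\,]\ge F(\zeta)E[L_T]-mE[\|X^v-\zeta L\|]-O(\sqrt T)$. Hence $E[\|X^v-\zeta L\|]=O(\sqrt T)$. Let
$$
\tau:=T\wedge\inf\big\{t\,\big|\,X^v_t\le x_T-\zeta|b|(T-t)\big\}.
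$$
On $\{\tau<T\}$ we have $X^v_\tau=\zeta|b|\tau-(\zeta-\xi)|b|T$. Therefore $P[\tau<T]\to0$.

Now follow $v$ until $\tau$, then use the speed $\zeta|b|$, and stop as soon as $x_T$ shares have been bought. This completes the order by time $T$. At time $\tau$ the state is at most $D_\tau+\bar y\le D^{v^\circ}_\tau+\bar y$, and by the monotonicity of the reflection map it stays below $D^{v^\circ}+\bar y$ afterwards. The cost incurred after $\tau$ is thus at most
$$
\Ind{\tau<T}\int_0^T\big((D^{v^\circ}_t+\bar y)\zeta|b|+f(\zeta|b|)\big)\,dt .
$$
Its expectation is $o(T)$ by the Cauchy--Schwarz inequality. The total expected cost is at most $F(\zeta)|b|T+o(T)$, and letting $\zeta\downarrow\xi$ proves the upper bound.

Finally, let $f(v)=\eta v^2$ and $m\downarrow0$. The function $Q_m$ vanishes outside $[0,m]$ and is $O(m)$ by~\eqref{Q bounds}. So $f^*(s(m,\cdot))=O(m^2)$, and~\eqref{integrating factor} improves the bound to $Q_m=O(m^3)$. Hence $s(m,y)=m-y+O(m^3)$, and~\eqref{integrating factor} gives
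$$
H(m)\sim\frac2{\sigma^2}\int_0^m\frac{(m-y)^2}{4\eta}\,dy=\frac{m^3}{6\eta\sigma^2}.
$$
By convexity, the maximizer in the definition of $F(\xi)$ tends to zero with $\xi$. It follows that $F(\xi)\sim\frac23\sigma\sqrt{2\eta}\,\xi^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{scaling thm}]
Choose $M$ so that $\Psi$ is $(M-1)$-Lipschitz. The processes $\eps^{-1}D^v_{\eps^2t}$, $\eps^{-1}X^v_{\eps^2t}$, and $\eps^{-1}L_{\eps^2t}$ belong to a market with horizon $T/\eps^2$ and parameters
$$
\sigma,\quad\eps b,\quad\gamma,\quad f,\quad g_\eps(y):=\eps^{-\alpha}g(\eps y).
$$
The integral in $J_\eps$ is $\eps$ times the cost in that market. Let $H_\eps$ and $F_\eps$ be the corresponding functions. By~\eqref{contact}, $g_\eps(y)\to ay^\alpha$ locally uniformly, so a single $\bar y$ works for all small $\eps$ and for the limit. Scaling back, we obtain both parts of Theorem~\ref{main thm} for the integral in $J_\eps$ and for $\int_0^TF_\eps(\xi_t)\,dL_t$. The error is $\eps C\sqrt{1+E[L_T]/\eps}=O(\sqrt\eps)$.

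By Gronwall's lemma, the solution of~\eqref{cell eq} for the rescaled market with $h=H_0(m)$ tends to zero at $\bar y$, uniformly in $m\in[0,M]$. Hence~\eqref{slope} gives $\omega_\eps:=\sup_{[0,M]}|H_\eps-H_0|\to0$. With $\bar\xi_0:=H_0'(M+)$, we get from~\eqref{cap} that
$$
F_0(\xi\wedge\bar\xi_0)+M(\xi-\bar\xi_0)^+\le F_\eps(\xi)+\omega_\eps .
$$
The same holds with the indices $0$ and $\eps$ interchanged. By capping $\xi$ after applying (a), or before applying (b), we may therefore replace $F_\eps$ by $F_0$ at the additional error $\omega_\eps E[L_T]$. The proof is completed as for Corollary~\ref{value cor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{super cor}]
For $\beta\le1$, Proposition 2.1 of~\cite{NS16} states that the log-Laplace functional in the assertion solves~\eqref{u eq}. For $\beta>1$, consider the map that sends $u$ to
$$
(t,z)\longmapsto E_z\Big[\varrho(D_t)e^{-K_t}+\int_0^t\phi(D_s)e^{-K_s}\,ds\Big],\qquad K_s:=\frac1\beta\int_0^su(t-s',0)^\beta\,dL_{s'} .
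$$
It preserves the set of Borel functions with $0\le u\le\sup\varrho+T\sup\phi$, on which $u\mapsto u^\beta$ is Lipschitz. Since $\sup_zE_z[\int_0^Te^{-\lambda s}\,dL_s]\to0$ as $\lambda\to\infty$, it is a contraction for the norm $\sup_{t,z}e^{-\lambda t}|u(t,z)|$ when $\lambda$ is large. By the Feynman--Kac formula, its fixed point solves~\eqref{u eq}.

Next we check that the verification argument of~\cite{NS16} works for all $p>1$. Let $u$ be any nonnegative solution of~\eqref{u eq}. It is necessarily bounded. Put $u_t:=u(T-t,D_t)$. By the strong Markov property and the optional section theorem,
$$
N_t:=u_t+\int_0^t\phi(D_s)\,ds-\frac1\beta\int_0^tu_s^{1+\beta}\,dL_s
$$
is a square-integrable martingale with c\`adl\`ag paths. For a barrier strategy $\xi$, let $I:=(x-Y^\xi)^+$ and $\zeta_t:=I_tu_t^\beta$. We apply the product rule to $I_t^pu_t$ and use $\beta p=1+\beta$ to get
$$
J_0(\xi)=x^pu(T,z)+E\bigg[\int_0^T\big(\xi_t^p-p\,\xi_t\zeta_t^{p-1}+(p-1)\zeta_t^p\big)\,dL_t\bigg].
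$$
The integrand is nonnegative by Young's inequality. It vanishes for the strategy $\xi^*$ with $x-Y^{\xi^*}_t=x\exp(-\int_0^tu(T-s,0)^\beta\,dL_s)$. Thus $\inf J_0=x^pu(T,z)$. As the horizon and the starting point are arbitrary, $u$ is unique. The convergence of $\inf J_\eps$ follows from Theorem~\ref{scaling thm}.

Finally, let $\xi^\eps$ be the barrier strategies provided by Theorem~\ref{scaling thm}. They are bounded in $L^p(dL\otimes P)$. Since $\Psi$ is convex and $J_0(\frac12(\xi^\eps+\xi^*))\ge J_0(\xi^*)$,
$$
E\bigg[\int_0^T\Big(\frac{(\xi^\eps_t)^p+(\xi^*_t)^p}2-\Big(\frac{\xi^\eps_t+\xi^*_t}2\Big)^p\Big)\,dL_t\bigg]\le\frac{J_0(\xi^\eps)-J_0(\xi^*)}2\longrightarrow0 .
$$
By uniform convexity, $\xi^\eps\to\xi^*$ in $L^p(dL\otimes P)$. This measure is finite, so $E[\|Y^{\xi^\eps}-Y^{\xi^*}\|]\to0$. Together with $E[\|X^{v^\eps}-Y^{\xi^\eps}\|]\to0$, this completes the proof.
\end{proof}

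\begin{thebibliography}{99}

\bibitem{Almgren} R.~Almgren. Optimal execution with nonlinear impact functions and trading-enhanced risk. \emph{Appl. Math. Finance} 10 (2003), 1--18.

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3 (2000), 5--39.

\bibitem{AJR} J.~M.~Arrieta, \'A.~Jim\'enez-Casas, and A.~Rodr\'iguez-Bernal. Flux terms and Robin boundary conditions as limit of reactions and potentials concentrating at the boundary. \emph{Rev. Mat. Iberoam.} 24 (2008), 183--211.

\bibitem{BMO} C.~Belak, J.~Muhle-Karbe, and K.~Ou. Optimal trading with general signals and liquidation in target zone models. arXiv:1808.00515 (2018).

\bibitem{DF94} D.~A.~Dawson and K.~Fleischmann. A super-Brownian motion with a single point catalyst. \emph{Stochastic Process. Appl.} 49 (1994), 3--40.

\bibitem{Evans} L.~C.~Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.

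\bibitem{Krugman} P.~R.~Krugman. Target zones and exchange rate dynamics. \emph{Quart. J. Econom.} 106 (1991), 669--682.

\bibitem{LeGall} J.-F.~Le~Gall. One-dimensional stochastic differential equations involving the local times of the unknown process. In \emph{Stochastic Analysis and Applications}, Lecture Notes in Math. 1095, Springer, 1984, 51--82.

\bibitem{MMS} L.~Moreau, J.~Muhle-Karbe, and H.~M.~Soner. Trading with small price impact. \emph{Math. Finance} 27 (2017), 350--400.

\bibitem{Neely} M.~J.~Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{NS16} E.~Neuman and A.~Schied. Optimal portfolio liquidation in target zone models and catalytic superprocesses. \emph{Finance Stoch.} 20 (2016), 495--509. arXiv:1504.06031.

\bibitem{NS22} E.~Neuman and A.~Schied. Protecting pegged currency markets from speculative investors. \emph{Math. Finance} 32 (2022). arXiv:1801.07784.

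\bibitem{Toth} B.~T\'oth, Y.~Lemp\'eri\`ere, C.~Deremble, J.~de~Lataillade, J.~Kockelkoren, and J.-P.~Bouchaud. Anomalous price impact and the critical nature of liquidity in financial markets. \emph{Phys. Rev. X} 1 (2011), 021006.

\end{thebibliography}

\end{document}
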